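# Sharp Limits on the Power of Controlled Feature Selection in the Cox Model under Compatibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** CoxKnockoff is known to miss a fraction $O(\kappa_n^{-1})$ of the relevant covariates when the signals exceed $\kappa_n\{\log(np)/n\}^{1/2}$. This guarantee assumes bounded covariates, a compatibility condition, enough selections, and a number of signals $s_0=o[\{n/\log(np)\}^{1/2}]$. We show that, for a penalty of the order used in the guarantee, neither the sparsity restriction nor the rate can be improved. At every larger order of sparsity up to $o\{n/\log(np)\}$, there are models that satisfy the other conditions and on which the power is arbitrarily small. This can occur even when the covariates and their exact knockoffs have a joint covariance matrix arbitrarily close to the identity.

Both limitations can be avoided when censoring does not depend on the covariates. Under the same boundedness and compatibility conditions, a holdout test built from the same knockoffs controls the false discovery rate (FDR) in finite samples and misses a fraction $O(\kappa_n^{-2})$, with no sparsity restriction. Its pilot estimator uses exhaustive search, and a Lasso pilot gives $O(\kappa_n^{-1})$. No procedure that controls the FDR can improve the order $\kappa_n^{-2}$ when $\kappa_n^2\ll s_0\ll n/\{\kappa_n^2\log(np)\}$ and $p/s_0$ is at least a fixed positive power of $np$.

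*Running title*: Limits of CoxKnockoff

## 1 Introduction

The Cox model (Cox, 1972) is the standard tool for relating a censored survival time to many covariates. A selection procedure for this model should find most of the relevant covariates while keeping the false discovery rate (FDR) below a chosen level. Knockoffs (Barber and Candès, 2015; Candès et al., 2018) provide FDR control in finite samples. Their power needs a separate analysis.

Li, Yu and Zhao (2023) gave such an analysis for CoxKnockoff, which applies the knockoff filter to the coefficients of the Cox Lasso. Write $\lambda_n=\{\log(np)/n\}^{1/2}$ and suppose that each of the $s_0$ signals has size at least $\kappa_n\lambda_n$. Under the conditions recalled in Section 2.2, they bound the fraction of missed signals by $O(\kappa_n^{-1})$, provided that $s_0\lambda_n\to0$. The rate comes from the argument of Fan et al. (2020) for linear models. Those authors also noted that the support of the Lasso itself misses only a fraction $O(\kappa_n^{-2})$ under eigenvalue conditions. The sparsity restriction comes from the oracle inequalities of Huang et al. (2013) and Yu et al. (2021), where it keeps the Hessian stable near the true coefficient. We ask whether either feature is an artifact of the proof.

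Most other power analyses of knockoffs concern linear models; see Liu and Rigollet (2019), Ke et al. (2020), Wang and Janson (2020), Li and Fithian (2021) and Weinstein et al. (2023). The closest negative result is due to Spector and Janson (2022). They showed that knockoffs can be powerless when the effect of a group of covariates can be reconstructed from their knockoffs. In their Gaussian examples the joint covariance matrix is singular or nearly so, which is the kind of degeneracy that a compatibility condition is meant to exclude. Further selectors for the Cox model have since been proposed, for example by Mehler et al. (2026). We know of no lower bound matching the guarantee of Li, Yu and Zhao (2023).

We prove that both features are real for CoxKnockoff with penalty $C_\lambda\lambda_n$, where $C_\lambda\ge3$ is fixed. Our examples use the reconstruction relation of Spector and Janson (2022), but let it fail on an event of probability $1/(2s_0)$. That event restores the Hessian, and can restore the whole covariance matrix, yet it barely affects the fitted Lasso. We then determine the best rate available to any procedure. The table gives the worst-case order of the missed fraction for bounded covariates, under compatibility, with censoring independent of the covariates. The lower bounds hold in the parameter ranges stated in Section 3.

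| Procedure | $s_0\lambda_n\to0$ | $s_0\lambda_n\to\infty$ |
|---|---|---|
| CoxKnockoff, known upper bound | $O(\kappa_n^{-1})$ | none |
| CoxKnockoff, lower bound (Theorems 1 and 2) | order $\kappa_n^{-1}$ | arbitrarily close to 1 |
| Best FDR-controlling procedure (Theorems 3 and 4) | order $\kappa_n^{-2}$ | order $\kappa_n^{-2}$ |

Section 2 describes the model, CoxKnockoff and the holdout procedure. Section 3 states the results, and Section 4 lists what remains open. The proofs are in the Supporting Information.

## 2 Controlled feature selection under compatibility

### 2.1 Model Setting

Given $\mathbf x=(X_1,\dots,X_p)^\top$, the survival time $T$ has hazard $h_0(t)\exp(\beta_0^\top\mathbf x)$ and is independent of the censoring time $U$. We observe $n$ independent copies of $(\mathbf x,Y,\delta)$, where $Y=\min(T,U)$ and $\delta=I(T\le U)$. Let $\mathcal S_0$ be the support of $\beta_0$, and let $s_0=|\mathcal S_0|$. For a selected set $\widehat{\mathcal S}$,
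$$\mathrm{FDR}=\mathbb E\,\frac{|\widehat{\mathcal S}\setminus\mathcal S_0|}{|\widehat{\mathcal S}|\vee1},\qquad \mathrm{power}=\mathbb E\,\frac{|\widehat{\mathcal S}\cap\mathcal S_0|}{s_0}.$$
The target level $q\in(0,1)$ is fixed. The model, including $p$ and $s_0\le p$, may change with $n$.

Each observation comes with exact knockoffs $\widetilde{\mathbf x}$. Thus the law of $\mathbf z=(\mathbf x^\top,\widetilde{\mathbf x}^\top)^\top$ is invariant under swapping any $X_j$ with $\widetilde X_j$, and $\widetilde{\mathbf x}$ is independent of $(T,U)$ given $\mathbf x$. We regard the law of $\mathbf z$ as part of the model.

### 2.2 CoxKnockoff and Its Conditions

Let $b_0=(\beta_0^\top,0^\top)^\top\in\mathbb R^{2p}$ and
$$L(b)=\frac1n\sum_{l=1}^n\delta_l\Big[\log\Big\{\sum_{i=1}^nI(Y_i\ge Y_l)e^{b^\top\mathbf z_i}\Big\}-b^\top\mathbf z_l\Big].$$
CoxKnockoff computes a minimizer $\widehat b$ of $F(b)=L(b)+\lambda\|b\|_1$ and sets $W_j=|\widehat b_j|-|\widehat b_{j+p}|$. It selects $\{j:W_j\ge\tau\}$, where $\tau$ is the smallest nonzero $|W_j|$ such that
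$$\iota+|\{j:W_j\le-\tau\}|\le q\,\big(|\{j:W_j\ge\tau\}|\vee1\big).$$
Here $\iota=0$ for the knockoff threshold and $\iota=1$ for the knockoff+ threshold. If there is no such $\tau$, nothing is selected.

For a positive semidefinite $2p\times2p$ matrix $M$, define the compatibility factor $\phi(M)$ by
$$\phi^2(M)=\inf\Big\{\frac{s_0\,v^\top Mv}{\|v_{\mathcal S_0}\|_1^2}:\ v\ne0,\ \|v_{\mathcal S_0^c}\|_1\le2\|v_{\mathcal S_0}\|_1\Big\},$$
where the complement is taken in $\{1,\dots,2p\}$. Write $\ddot L$ for the Hessian of $L$ at $b_0$. We number the conditions as in Li, Yu and Zhao (2023).

**Condition 1.** The conditional law of $U$ given $\mathbf x$ depends only on the covariates in some set $\mathcal C\subset\mathcal S_0$.

**Condition 2.** $\min_{j\in\mathcal S_0}|\beta_{0j}|\ge\kappa_n\lambda_n$, where $\kappa_n\to\infty$.

**Condition 3.** For a constant $c\in(2/(qs_0),1)$, CoxKnockoff selects at least $cs_0$ covariates with probability tending to one.

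**Condition 4.** $\max_j|X_j|\le K$ almost surely, for a constant $K$.

**Condition 5.** $1/\phi(\ddot L)=O_p(1)$.

Their Theorem 2 assumes Conditions 2–5, $\lambda=C_\lambda\lambda_n$ and $s_0\lambda_n\to0$. It states that CoxKnockoff then misses a fraction $O(\kappa_n^{-1})$ of $\mathcal S_0$ with probability tending to one. For convenience they also assume away ties among the nonzero $|W_j|$ and among the nonzero $|\widehat b_j|$. We neither use nor verify that convention.

### 2.3 A Holdout Procedure

The following procedure is a version of the holdout randomization test of Tansey et al. (2022), with one knockoff per observation and a statistic designed for censored data. For simplicity let $n$ be even, and put $n_1=n/2$.

**Step 1. Fit a pilot model.** Let $L_1$ be the analogue of $L$ computed from the first $n_1$ observations and the original covariates only. Define $\widehat\beta$ in one of two ways.

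- The *subset pilot* minimizes $n_1L_1(\beta)+12(\|\beta\|_0+\|\beta\|_1)\log(np)$ over $\beta\in(n^{-2}\mathbb Z)^p$.
- The *Lasso pilot* minimizes $L_1(\beta)+4K\lambda_n\|\beta\|_1$ over $\mathbb R^p$.

From the same observations compute Breslow's estimator and the fitted survival function,
$$\widehat\Lambda(t)=\sum_{l\le n_1}\frac{\delta_lI(Y_l\le t)}{\sum_{i\le n_1}I(Y_i\ge Y_l)e^{\widehat\beta^\top\mathbf x_i}},\qquad \widehat\psi(t\mid\mathbf x)=\exp\{-\widehat\Lambda(t)e^{\widehat\beta^\top\mathbf x}\}.$$

**Step 2. Compare each covariate with its knockoff.** Let $\mathbf x_i^{(j)}$ be $\mathbf x_i$ with $X_{ij}$ replaced by $\widetilde X_{ij}$. For $i>n_1$, set
$$Z_{ij}=\delta_i(X_{ij}-\widetilde X_{ij})\{\widehat\psi(Y_i\mid\mathbf x_i)+\widehat\psi(Y_i\mid\mathbf x_i^{(j)})\}.$$

**Step 3. Select.** Select covariate $j$ if
$$\Big|\sum_{i>n_1}Z_{ij}\Big|>\Big\{2\log(2p/q)\sum_{i>n_1}Z_{ij}^2\Big\}^{1/2}.$$

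The procedure uses neither $s_0$, nor $\kappa_n$, nor the compatibility factor.

## 3 Theoretical Properties

### 3.1 Consequences of Compatibility

Let $\mathcal I=\mathbb E\{\delta\,\mathrm{cov}(\mathbf z\mid Y,\delta)\}$ be the information matrix, and let $\sigma_j^2=\mathbb E\{\delta(X_j-\widetilde X_j)^2\}$.

**Proposition 1.** *Assume Condition 4. Then Condition 5 implies $\liminf_n\phi(\mathcal I)>0$. If $\phi(\mathcal I)\ge\phi_0>0$, then*
$$\|\beta_0\|_1^2\le2s_0/\phi_0^2,\qquad \sum_{j\in\mathcal S_0}\sigma_j^{-2}\le s_0/\phi_0^2.\tag{1}$$

The first inequality reflects the unknown baseline hazard, which limits the information about the scale of $\beta_0$. Together with Condition 2 it gives
$$s_0\kappa_n^2\lambda_n^2\le2/\phi_0^2.\tag{2}$$
Our lower bounds assume
$$\kappa_n\to\infty,\qquad s_0\kappa_n^2\lambda_n^2\to0,\tag{3}$$
which excludes only the boundary of the range allowed by (2).

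### 3.2 Limits of CoxKnockoff

In this subsection $\lambda=C_\lambda\lambda_n$ with a fixed $C_\lambda\ge3$. Call a sequence of models *admissible* if it has the given $p$, $s_0$ and $\kappa_n$, has $h_0\equiv1$ and $U\equiv1$, and satisfies Conditions 1–5. The next two theorems hold for every minimizer $\widehat b$ and for both thresholds.

**Theorem 1.** *Assume (3) and $s_0\lambda_n\to\infty$. Fix $\varepsilon\in(0,1)$.*

*(a) There is an admissible sequence of models on which CoxKnockoff satisfies $|\widehat{\mathcal S}\cap\mathcal S_0|\le\varepsilon s_0$ with probability tending to one.*

*(b) If also $\kappa_n=o(s_0\lambda_n)$, the models can be chosen so that all eigenvalues of $\mathrm{cov}(\mathbf z)$ lie in $[1-\varepsilon,1+\varepsilon]$ for large $n$.*

Part (a) shows that the order of the sparsity restriction is sharp, at every signal strength allowed by (3). The extra assumption in (b) holds when $\kappa_n$ diverges slowly enough. Hence second moments alone cannot certify that exact knockoffs give CoxKnockoff high power.

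The mechanism is as follows. Outside a rare event, the sum of $X_j+\widetilde X_j$ over most signals is a linear function of the other columns. The Lasso can therefore replace a coefficient $a$ on each $X_j$ by $-a$ on $\widetilde X_j$. On the rare event the relation fails by an amount of order $s_0$, so the Hessian predicts a cost of order $s_0a^2$ for this replacement. However, $L$ grows only linearly when a subject's risk score is lowered, and the true cost is $O(a)$. The designs are arranged so that the replacement saves more than this.

The same construction, applied to a smaller group of signals, shows that the rate is sharp.

**Theorem 2.** *Assume (3) and $\kappa_n=o(s_0)$. There is an admissible sequence of models on which CoxKnockoff satisfies, with probability tending to one,*
$$|\widehat{\mathcal S}\cap\mathcal S_0|/s_0\le1-(9C_\lambda\kappa_n)^{-1}.$$

Theorem 2 covers the regime $s_0\lambda_n\to0$, where it matches the upper bound of Li, Yu and Zhao (2023) up to a constant.

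### 3.3 The Optimal Rate

**Theorem 3.** *Under Condition 1, the holdout procedure with either pilot satisfies $\mathrm{FDR}\le P(\widehat{\mathcal S}\not\subset\mathcal S_0)\le q$ for every even $n$ and every $p$.*

*Suppose also that Conditions 2 and 4 hold and that $\phi(\mathcal I)\ge\phi_0>0$. There is a constant $C=C(K,\phi_0,q)$ such that, for all large $n$,*
$$1-\mathrm{power}\le\frac{|\mathcal C|}{s_0}+\begin{cases}C\kappa_n^{-2}&\text{with the subset pilot,}\\ C(\kappa_n^{-2}+s_0^{1/2}\lambda_n)&\text{with the Lasso pilot.}\end{cases}$$

By Proposition 1, the assumption on $\mathcal I$ is implied by Condition 5. The theorem needs no sparsity restriction, no Condition 3, and no bound on the baseline hazard or on the relative risks. The term $|\mathcal C|/s_0$ vanishes when censoring is independent of the covariates.

By (2), $s_0^{1/2}\lambda_n=O(\kappa_n^{-1})$. Under independent censoring, a single Cox Lasso fit therefore gives the rate $\kappa_n^{-1}$ at every sparsity. In particular, the power tends to one on the models of Theorem 1.

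**Theorem 4.** *Assume (3), $\kappa_n^2=o(s_0)$, and $p/s_0\ge(np)^\gamma$ for a fixed $\gamma>0$. There are finite families of models with $s_0$ signals, $h_0\equiv1$, $U\equiv1$ and a common law of $\mathbf z$, satisfying Conditions 1, 2, 4 and 5, with the following property. For large $n$, every procedure with $\mathrm{FDR}\le q$ on the whole family has*
$$1-\mathrm{power}\ge c\,\kappa_n^{-2}$$
*on some member, where $c=c(q,\gamma)>0$. The procedure may be randomized and may know the family. The models have $K=1$, and $\phi(\mathcal I)$ is bounded below by an absolute constant.*

Fix $K\ge1$ and a sufficiently small $\phi_0$, and let censoring be independent of the covariates. In the range of Theorem 4, Theorems 3 and 4 show that the minimax missed fraction under FDR control has order exactly $\kappa_n^{-2}$.

## 4 Conclusions

Under its own conditions and with a penalty of its own order, the power guarantee for CoxKnockoff is sharp in both its sparsity range and its rate. With censoring independent of the covariates, a different use of the same knockoffs removes the sparsity restriction and attains the optimal rate.

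Three questions remain open. Theorems 1 and 2 do not cover a cross-validated penalty. Theorem 3 gives no power guarantee for covariates that affect censoring. Finally, we do not know whether the rate $\kappa_n^{-2}$ is attainable in polynomial time at every sparsity.

---

# Supporting Information

## Appendix S1: Proofs

Write $s=s_0$, $a=\kappa_n\lambda_n$ and $w_i=\exp(\beta_0^\top\mathbf x_i)$. Let $\Lambda_0$ be the cumulative baseline hazard, and let $\Phi(u)=e^u-1-u\ge0$. We generate $T_i=\Lambda_0^{-1}(E_i/w_i)$ from independent standard exponential variables $E_i$. The constants $c$ and $C$ may change between lines. "With high probability" means with probability tending to one.

The index $l$ runs over observed failures, and
$$\omega_{il}=\frac{I(Y_i\ge Y_l)w_i}{\sum_kI(Y_k\ge Y_l)w_k}.$$
We use the defining property of the partial likelihood (Cox, 1972).

**(P)** Given all covariates, knockoffs and censoring times, the earlier failures, and the time $Y_l$ of the next failure, subject $i$ is the one who fails with probability $\omega_{il}$.

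We first prove two lemmas. Lemma 1 is used for Theorems 1, 2 and 4, and Lemma 2 for Theorem 3.

### A class of designs

All our examples have $h_0\equiv1$, $U\equiv1$ and
$$\mathbf z=A\xi+R\,r.\tag{A.1}$$
Here $A$ is a fixed matrix, $\xi$ is uniform on $\{-1,1\}^{2p}$, and $R$ is Bernoulli with mean $1/(2s)$. The vector $r$ is uniform on at most four points of $[-1,1]^{2p}$. The variables $\xi$, $R$ and $r$ are independent, and (P) remains true when we condition on them.

For $v\in\mathbb R^{2p}$ write $\theta=A^\top v$. Let $\mathcal N$ index the irrelevant covariates and their knockoffs. Put $\pi_1=1-e^{-1}$.

**Lemma 1.** *Suppose that $s\to\infty$, $s\lambda_n^2\to0$, $\|A^\top b_0\|_2\to0$, and $r^\top b_0\le0$ for every value of $r$, with equality for at least one value. Let $\lambda=C_\lambda\lambda_n$ with $C_\lambda\ge3$.*

*(i) Let $Q(v)=\|\theta\|_2^2+s^{-1}\max\{(r^\top v)^2:r^\top b_0=0\}$. For an absolute constant $c>0$, uniformly in $v$,*
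$$v^\top\ddot Lv\ge c\,Q(v)-o_p(1)\|\theta\|_1^2/s.$$
*Hence Condition 5 holds if $\|\theta\|_1\le C\|v\|_1$ and $\|v_{\mathcal S_0}\|_1^2\le CsQ(v)$ for all $v$.*

*(ii) Let $\rho\to0$ with $\rho^2\ge s\lambda^2$. Let $\mathcal V$ be a set on which, uniformly, $\|\theta\|_2=O(\rho)$, $\|\theta\|_1=O(\rho^2/\lambda)$ and $\|v\|_1=o\{\rho^2(ns)^{1/2}\}$. Then, uniformly on $\mathcal V$,*
$$L(b_0+v)-L(b_0)\ge\tfrac{\pi_1}2\|\theta\|_2^2-\tfrac\lambda2\|\theta_{\mathcal N}\|_1-o_p(\rho^2).$$

*(iii) If $v\in\mathcal V$ is nonrandom, $\theta_{\mathcal N}=0$ and $-\alpha\le r^\top v\le0$ for every value of $r$, then*
$$L(b_0+v)-L(b_0)\le\tfrac{\pi_1}2\|\theta\|_2^2+\min(\alpha,\alpha^2)/s+o_p(\rho^2).$$

**Proof.** We have $w_i\le\exp(b_0^\top A\xi_i)$, with equality when $R_i=0$. Thus $w_i\to1$ in every $L^k$ with $k<\infty$. It follows that, uniformly on $[0,1]$ and in probability,
$$n^{-1}\sum_iI(Y_i\ge t)w_i\to e^{-t},\qquad n^{-1}\sum_i\delta_iI(Y_i\le t)\to1-e^{-t}.$$
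So Breslow's estimator $\bar\Lambda$ at the true coefficient satisfies $\bar\Lambda(t)\to t$ uniformly.

Direct minimization over $m$ gives
$$\mathcal D(v):=L(b_0+v)-L(b_0)-v^\top\nabla L(b_0)=\frac1n\sum_l\min_m\sum_i\omega_{il}\Phi(v^\top\mathbf z_i-m).\tag{A.2}$$
The same formula with $u^2$ in place of $\Phi(u)$ gives $v^\top\ddot Lv$.

*A truncated variance bound.* We use truncation and contraction, as is standard in proofs of restricted strong convexity (Negahban et al., 2012). Write $\zeta_i=\theta^\top\xi_i$, and let $k_n\lambda_n\to0$. We claim that for each $\epsilon>0$ there is an $M$ such that, with high probability,
$$\min_m\sum_i\omega_{il}I(R_i=0,\ |\zeta_i|\le M)(\zeta_i-m)^2\ge\|\theta\|_2^2-\epsilon\tag{A.3}$$
for all $l$ and all $\theta$ with $\|\theta\|_2\le1$ and $\|\theta\|_1\le k_n$.

Take an even Lipschitz function $\chi$ with $I(|u|\le M/2)\le\chi(u)\le I(|u|\le M)$. Fix $t\in[0,1]$ and $k\in\{0,1,2\}$. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give
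$$\sup_\theta\Big|\frac1n\sum_iI(E_i\ge t)\chi(\zeta_i)\zeta_i^k-e^{-t}\,\mathbb E\{\chi(\zeta)\zeta^k\}\Big|=O_p(k_n\lambda_n+n^{-1/2})=o_p(1).$$
The functions $\chi(u)u^k$ are bounded. Replacing $I(E_i\ge t)$ by $I(Y_i\ge t)w_i(1-R_i)$ therefore changes the average by $o_p(1)$, uniformly in $\theta$.

The expectation $\mathbb E\{\chi(\zeta)\zeta^k\}$ is at least $1-4/M^2$ for $k=0$, and is zero for $k=1$. For $k=2$ it is at least $\|\theta\|_2^2-12/M^2$, since $\mathbb E\zeta^4\le3$. Apply these bounds on a fine finite grid of values of $t$ that includes 1. Round $Y_l$ up to the grid, which only shrinks the risk set, and minimize the quadratic in $m$. This proves (A.3).

*Part (i).* Apply (A.3) to $\theta/\max(\|\theta\|_2,s^{-1/2}\|\theta\|_1)$ with $k_n=s^{1/2}$. This gives
$$v^\top\ddot Lv\ge c\|\theta\|_2^2-o_p(1)\|\theta\|_1^2/s.$$
Now fix a value $r$ with $r^\top b_0=0$. Among the subjects with $\delta_i=0$ and $w_i\ge1/2$, let $J_0$ contain those with $R_i=0$, and let $J_1$ contain those with $R_i=1$ and $r_i=r$. With high probability $|J_0|\ge cn$ and $|J_1|\ge cn/s$, and all these subjects have $\omega_{il}\ge c/n$ for every $l$.

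The vectors $\xi_i$ have the same conditional law in the two groups. By Hoeffding's inequality, their group means differ by $O_p(s^{1/2}\lambda_n)=o_p(1)$ in the maximum norm. Jensen's inequality within each group gives
$$v^\top\ddot Lv\ge cs^{-1}\{r^\top v+o_p(1)\|\theta\|_1\}^2.$$
Averaging the two bounds proves the inequality in (i). The last assertion follows because $\|v\|_1\le3\|v_{\mathcal S_0}\|_1$ on the cone.

*The linear term.* Write $v^\top\nabla L(b_0)=\theta^\top G+v^\top G'$, where
$$G=-\frac1n\sum_l\Big(\xi_l-\sum_i\omega_{il}\xi_i\Big)$$
and $G'$ is the same expression with $R_ir_i$ in place of $\xi_i$. By (P), both are sums of martingale differences.

We have $\mathbb EG_j^2\le1/n$, so $\|G_{\mathcal N^c}\|_2=O_p\{(s/n)^{1/2}\}=o_p(\rho)$. The Azuma–Hoeffding inequality gives $P(\|G\|_\infty>\lambda/2)\le4p(np)^{-9/8}\to0$. The corresponding sum for the indicator of $\{R_i=1,r_i=r\}$ has second moment at most $1/(2ns)$. Since $r$ takes at most four values, $\|G'\|_\infty=O_p\{(ns)^{-1/2}\}$. Hence, on $\mathcal V$,
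$$|v^\top\nabla L(b_0)|\le\tfrac\lambda2\|\theta_{\mathcal N}\|_1+o_p(\rho^2).\tag{A.4}$$

*Part (ii).* Choose $C$ so that $\|\theta\|_2\le C\rho$ on $\mathcal V$. In (A.2), keep only the subjects with $R_i=0$ and $|\zeta_i|\le MC\rho$. The minimizing $m$ then satisfies $|m|\le MC\rho\to0$, so $\Phi(\zeta_i-m)\ge\{1/2-o(1)\}(\zeta_i-m)^2$. Apply (A.3) to $\theta/(C\rho)$ with $k_n=O(\rho/\lambda)$, and use (A.4).

*Part (iii).* Taking $m=0$ in (A.2) gives
$$\mathcal D(v)\le n^{-1}\sum_iw_i\bar\Lambda(Y_i)\Phi(v^\top\mathbf z_i).$$
The variable $\Phi(\zeta)/\rho^2$ has bounded moments, and $\mathbb E\Phi(\zeta)=\|\theta\|_2^2/2+o(\rho^2)$. Also $(1-R_i)w_iY_i-\min(E_i,1)\to0$ in $L^2$, and $\mathbb E\min(E_i,1)=\pi_1$. By Chebyshev's inequality, the terms with $R_i=0$ contribute $\pi_1\|\theta\|_2^2/2+o_p(\rho^2)$.

When $R_i=1$, convexity gives
$$\Phi(v^\top\mathbf z_i)\le\tfrac12\Phi(2\zeta_i)+\tfrac12\Phi(-2\alpha)\le\tfrac12\Phi(2\zeta_i)+\min(\alpha,\alpha^2).$$
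Moreover $n^{-1}\sum_iR_iw_i\le\{1+o_p(1)\}/(2s)$. These terms therefore contribute at most $\min(\alpha,\alpha^2)/s+o_p(\rho^2)$. Now use (A.4). ∎

### Accuracy of the pilot

Let $\psi_0(t\mid\mathbf x)$ be the true survival function. Put $d_n=s\lambda_n^2+(\log n)^2/n$ for the subset pilot and $d_n=s^{1/2}\lambda_n$ for the Lasso pilot. The next proof uses Proposition 1, whose proof below uses neither lemma.

**Lemma 2.** *Assume Conditions 2 and 4 and $\phi(\mathcal I)\ge\phi_0$, and fix $c_0\in(0,1)$. For a new observation, let*
$$\mathcal E=\{\delta=1,\ |\widehat\psi(Y\mid\mathbf x)-\psi_0(Y\mid\mathbf x)|>c_0\}.$$
*For large $n$, with probability at least $1-C/n$ over the first half of the sample, the conditional probability of $\mathcal E$ is at most $Cd_n$.*

**Proof.** All sums refer to the first half of the sample. Let $c_1=c_0/7$. By (1) and (2), $\|\beta_0\|_1\le Cs^{1/2}$ and $d_n\to0$.

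*Step 1: the risk-set weights.* Let $\omega_{il}(\beta)$ be the weights computed with coefficient $\beta$, and put
$$\mathsf H^2=\sum_l\sum_i\{\omega_{il}(\widehat\beta)^{1/2}-\omega_{il}^{1/2}\}^2.$$
For the subset pilot we follow Barron and Cover (1991). Let $\mathrm{pen}(\beta)=3(\|\beta\|_0+\|\beta\|_1)\log(np)$. Summing over the grid gives
$$\sum_\beta e^{-\mathrm{pen}(\beta)}\le\{1+n^2(np)^{-3}\}^p\le2.$$
Let $A_l(\beta)=\sum_i\{\omega_{il}\omega_{il}(\beta)\}^{1/2}$. By (P), the variable $\exp[-n_1\{L_1(\beta)-L_1(\beta_0)\}/2]/\prod_lA_l(\beta)$ has mean one. By Markov's inequality and a union bound, with probability at least $1-2/n$ every grid point satisfies
$$\sum_l\{1-A_l(\beta)\}\le\tfrac{n_1}2\{L_1(\beta)-L_1(\beta_0)\}+\mathrm{pen}(\beta)+\log n.$$
Rounding $\beta_0$ toward zero to the grid changes $L_1$ by at most $2Ks/n^2$. Comparing $\widehat\beta$ with this grid point yields
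$$\mathsf H^2/2+\mathrm{pen}(\widehat\beta)\le Cs\log(np).\tag{A.5}$$

For the Lasso pilot, the Azuma–Hoeffding inequality gives $\|\nabla L_1(\beta_0)\|_\infty\le2K\lambda_n$ with probability at least $1-2/n$. On this event,
$$0\le L_1(\widehat\beta)-L_1(\beta_0)-(\widehat\beta-\beta_0)^\top\nabla L_1(\beta_0)\le2K\lambda_n(3\|\beta_0\|_1-\|\widehat\beta\|_1).$$
The middle expression, multiplied by $n_1$, is the sum over $l$ of the Kullback–Leibler divergences between the two sets of weights. That sum is at least $\mathsf H^2$. Hence $\mathsf H^2\le Cnd_n$ and $\|\widehat\beta\|_1\le3\|\beta_0\|_1$.

Let $\bar\Lambda$ again be Breslow's estimator at $\beta_0$. Then $\sum_l\omega_{il}=w_i\bar\Lambda(Y_i)$, and the same identity holds for $\widehat\beta$ and $\widehat\Lambda$. The map $u\mapsto e^{-u^2}$ is 1-Lipschitz. For either pilot, the triangle inequality in $\ell_2$ therefore gives
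$$\sum_i\{\widehat\psi(Y_i\mid\mathbf x_i)-e^{-w_i\bar\Lambda(Y_i)}\}^2\le\mathsf H^2\le Cnd_n.\tag{A.6}$$

*Step 2: Breslow's estimator at $\beta_0$.* Let $V(t)=\sum_iI(Y_i\ge t)w_i$. The process $N$ that counts failures has the continuous compensator $B(t)=\int_0^tV\,d\Lambda_0$. By the time-change theorem, $N=\Pi\circ B$ for a unit Poisson process $\Pi$ on an enlarged space.

Apply Bernstein's inequality and a union bound over integer endpoints. With probability at least $1-C/n$, every interval $J\subset[0,2n]$ satisfies
$$\big|\Pi(J)-|J|\big|\le c_1|J|+C\log n.$$
On this event $B(\infty)\le2n$, because $N\le n_1$.

Since $V$ is nonincreasing, each set $\{u\le t:1/V(u)>y\}$ is an interval. Apply the preceding bound to these intervals and integrate over $0<y<1/V(t)$. Whenever $V(t)>0$, we obtain
$$|\bar\Lambda(t)-\Lambda_0(t)|=\Big|\int_0^t\frac{d(N-B)}V\Big|\le c_1\Lambda_0(t)+\frac{C_1\log n}{V(t)}.$$
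If $w_i/V(Y_i)\le c_1/(C_1\log n)$, it follows that
$$|e^{-w_i\bar\Lambda(Y_i)}-\psi_0(Y_i\mid\mathbf x_i)|\le c_1\sup_{y\ge0}(1+y)e^{-(y-1)/2}=2c_1.$$
Every other failure lowers $\log V$ by at least $c_1/(C_1\log n)$. While $V>0$, $\log V$ stays in an interval of length $\log n+2K\|\beta_0\|_1$. So there are at most $C(\log n+s^{1/2})\log n\le Cnd_n$ such failures. Together with (A.6), this shows that at most $Cnd_n$ failures have $|\widehat\psi-\psi_0|>3c_1$.

*Step 3: a new observation.* Write $\widehat\psi=\Gamma(\log\widehat\Lambda+\widehat\beta^\top\mathbf x)$, where $\Gamma(u)=\exp(-e^u)$ is 1-Lipschitz. We have $|\widehat\beta^\top\mathbf x|\le Cs$. By truncation and rounding, we can replace $\log\widehat\Lambda$ by a nondecreasing function $f$ with values in a fixed grid of at most $Cs$ points. This changes $\widehat\psi$ by at most $c_1$.

We next replace $\widehat\beta$ by a member of a fixed finite set $\mathcal B$ with $\log|\mathcal B|\le Cnd_n$. For the subset pilot, (A.5) places $\widehat\beta$ itself in such a set.

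For the Lasso pilot we use Maurey's sampling argument (Pisier, 1981). Let $\mathcal B$ consist of the averages of $k=\lceil Cs\log(1/d_n)\rceil$ vectors, each equal to zero or to $\pm3\|\beta_0\|_1$ times a coordinate vector. Then $\log|\mathcal B|\le Cnd_n^2\log(1/d_n)\le Cnd_n$. Draw the $k$ vectors independently with mean $\widehat\beta$, and call their average $\beta$. Hoeffding's inequality gives $P\{|(\beta-\widehat\beta)^\top\mathbf x|>c_1\}\le d_n$ for each $\mathbf x$. Hence some $\beta\in\mathcal B$ satisfies $|(\beta-\widehat\beta)^\top\mathbf x|\le c_1$ outside a set whose true and empirical probabilities are both at most $2d_n$.

Consider the events $\{\delta=1,\ |\Gamma(f(Y)+\beta^\top\mathbf x)-\psi_0(Y\mid\mathbf x)|>5c_1\}$, over all such $f$ and all $\beta\in\mathcal B$. They pick out at most $m_n=|\mathcal B|(n+1)^{Cs}$ subsets of any $2n_1$ points. We apply the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). It implies that, with probability at least $1-1/n$, each of these events has probability at most twice its empirical frequency plus $4\log(4nm_n)/n_1$.

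For our choice of $f$ and $\beta$, Step 2 bounds that frequency by $Cd_n$. The event $\mathcal E$ is contained in the union of the corresponding event and the exceptional set, because $c_0=7c_1$. ∎

### Proofs of the main results

**Proof of Proposition 1.** Fix $v$ and let $m(t)=\mathbb E(v^\top\mathbf z\mid Y=t,\delta=1)$. Then
$$v^\top\ddot Lv\le n^{-1}\sum_l\sum_i\omega_{il}\{v^\top\mathbf z_i-m(Y_l)\}^2.$$
By (P), the right side has mean $\mathbb E[\delta\{v^\top\mathbf z-m(Y)\}^2]=v^\top\mathcal Iv$. So if $\phi^2(\ddot L)\ge c$ with probability at least $1/2$, then $\phi^2(\mathcal I)\ge c/2$.

On $\{\delta=1\}$ we have $\beta_0^\top\mathbf x+\log\Lambda_0(Y)=\log E$, with $E$ standard exponential. Hence $b_0^\top\mathcal Ib_0\le\mathbb E(\log E)^2<2$. Since $b_0$ lies in the cone, the first inequality in (1) follows.

For the second, take weights $u_j\ge0$ and signs $\epsilon_j$ for $j\in\mathcal S_0$. Let $v_j=-v_{j+p}=\epsilon_ju_j$, with all other entries zero. This vector lies in the cone, and $v^\top\mathcal Iv\le\mathbb E\{\delta(v^\top\mathbf z)^2\}$. Averaging over the signs gives
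$$\sum_ju_j^2\sigma_j^2\ge\phi_0^2\Big(\sum_ju_j\Big)^2\Big/s.$$
Thus each $\sigma_j$ is positive, and the choice $u_j=\sigma_j^{-2}$ finishes the proof. ∎

**Proof of Theorem 1(b) and Theorem 2.** Split $\mathcal S_0=\{1,\dots,s\}$ into sets $\mathcal H$ and $\mathcal G$ of sizes $h$ and $g$.

- For Theorem 1(b), we may assume $\varepsilon\le1/10$. Take $g=\lceil\varepsilon^2s\rceil$.
- For Theorem 2, take $h=\lceil c_*s/\kappa_n\rceil$ with $c_*=1/(8C_\lambda)$.

In both cases $g\ge cs$. Let $e_{\mathcal H}\in\mathbb R^{2p}$ be the indicator of the covariates in $\mathcal H$ together with their knockoffs, and define $e_{\mathcal G}$ likewise. Put
$$\mu=\lambda/\pi_1,\qquad t^*=a-\mu,\qquad\nu=\mu/t^*,\qquad f=e_{\mathcal H}+\nu e_{\mathcal G}.$$
Then $\nu\to0$ and $\nu g\le Ch$. Use (A.1) with
$$A=I_{2p}-\frac{e_{\mathcal H}f^\top}{2h},\qquad r=e_{\mathcal H}-\frac h{4s}e_{\mathcal G}.$$
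Let $\beta_{0j}=a$ on $\mathcal H$ and $\beta_{0j}=4sa/g$ on $\mathcal G$.

*The conditions.* Swapping $\xi_j$ with $\xi_{j+p}$ swaps $X_j$ with $\widetilde X_j$ and changes nothing else, so the knockoffs are exact. Conditions 1, 2 and 4 hold. Also $r^\top b_0=0$ and $\|A^\top b_0\|_2^2=O(sa^2)\to0$, so Lemma 1 applies.

Every $v$ can be written as $v=\theta-tf$, where $t=-e_{\mathcal H}^\top v/(2h)$ and $e_{\mathcal H}^\top\theta=0$. Thus $\|\theta\|_1\le C\|v\|_1$, and
$$r^\top v=-2ht\Big(1-\frac{\nu g}{4s}\Big)-\frac h{4s}e_{\mathcal G}^\top\theta.\tag{A.7}$$
Hence $h|t|\le C\{sQ(v)\}^{1/2}$. Since $\|v_{\mathcal S_0}\|_1\le s^{1/2}\|\theta\|_2+(h+\nu g)|t|$, Lemma 1(i) gives Condition 5. Condition 3 is checked below.

*The covariance in Theorem 1(b).* Write $v=v_\perp+ye_{\mathcal H}/(2h)^{1/2}$ with $v_\perp\perp e_{\mathcal H}$. We have
$$\mathrm{var}(v^\top\mathbf z)=\|\theta\|_2^2+\Big(1-\frac1{2s}\Big)\frac{(r^\top v)^2}{2s}.$$
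Here $\|\theta-v_\perp\|_2=o(1)\|v\|_2$, and
$$|r^\top v/(2s)^{1/2}-y|\le\{g/s+(g/s)^{1/2}/4\}\|v\|_2.$$
So the standard deviation of $v^\top\mathbf z$ differs from $\|v\|_2$ by at most $\{\varepsilon^2+\varepsilon/4+o(1)\}\|v\|_2$. This proves the eigenvalue bounds.

*The Lasso solution.* Write $b=b_0+\theta-tf$ and
$$\mathcal P(b)=\sum_{j\in\mathcal S_0}\{(b_j)_-+(b_{j+p})_+\}.$$
The identity $|x|+|y|=x-y+2x_-+2y_+$ and the equality $f_j=f_{j+p}$ give
$$\|b\|_1-\|b_0\|_1=\sum_{j\in\mathcal S_0}(\theta_j-\theta_{j+p})+2\mathcal P(b)+\|\theta_{\mathcal N}\|_1.\tag{A.8}$$
Let $\theta^*$ equal $-\mu$ on $\mathcal S_0$, $\mu$ on the corresponding knockoffs, and zero elsewhere. Let $b^*=b_0+\theta^*-t^*f$. Then
$$(b_j^*,b^*_{j+p})=(0,\ 2\mu-a)\ \text{ on }\mathcal H,\qquad(b_j^*,b^*_{j+p})=(4sa/g-2\mu,\ 0)\ \text{ on }\mathcal G.$$
For large $n$ we have $\mathcal P(b^*)=0$, and (A.7) gives $-2ha\le r^\top(b^*-b_0)\le0$.

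Consider the convex neighborhood of $b^*$
$$\mathcal K=\{b:\ \|\theta-\theta^*\|_2\le s^{1/2}\lambda,\ \|\theta_{\mathcal N}\|_1\le s\lambda,\ |t-t^*|\le a\}.$$
On $\mathcal K$ we have $\|\theta\|_1=O(s\lambda)$ and $\|b-b_0\|_1=O(s\lambda+ha)$. In Theorem 1(b), $a=o(s\lambda^2)$, and in Theorem 2, $ha=O(s\lambda)$. So in both cases parts (ii) and (iii) of Lemma 1 apply with $\rho^2=s\lambda^2$.

Combine them with (A.8) and complete the square. Uniformly on $\mathcal K$,
$$F(b)-F(b^*)\ge\tfrac{\pi_1}2\|\theta-\theta^*\|_2^2+2\lambda\mathcal P(b)+\tfrac\lambda2\|\theta_{\mathcal N}\|_1-\Delta s\lambda^2,$$
where $\Delta\ge0$ and
$$\Delta=\frac{\min(2ha,4h^2a^2)}{s^2\lambda^2}+o_p(1).$$
In Theorem 1(b), $\Delta=o_p(1)$. In Theorem 2, $\Delta\le c_*^2$ with high probability.

Suppose that $b\in\mathcal K$ and $F(b)\le F(b^*)$. Then
$$\|\theta-\theta^*\|_2^2\le4\Delta s\lambda^2,\qquad\|\theta_{\mathcal N}\|_1\le2\Delta s\lambda,\qquad\mathcal P(b)\le\Delta s\lambda/2.\tag{A.9}$$
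On $\mathcal G$ we have $b_{j+p}=\nu(t^*-t)+(\theta-\theta^*)_{j+p}$. On $\mathcal H$ we have $b_j=(t^*-t)+(\theta-\theta^*)_j$. Average each identity over its group, and use (A.9) and $\nu\ge\lambda/a$. This gives
$$\frac{t^*-t}a\le\frac{\Delta s}{2g}+2\Big(\frac{\Delta s}g\Big)^{1/2},\qquad\frac{t-t^*}a\le\frac{\Delta s\lambda}{2ha}+2\Big(\frac{\Delta s\lambda^2}{ha^2}\Big)^{1/2}.$$
In Theorem 1(b), both bounds are $o_p(1)$. In Theorem 2, they are at most $3c_*$ and $C_\lambda c_*/2+o(1)$. So in both cases $|t-t^*|\le a/4$ with high probability, and $b$ is an interior point of $\mathcal K$.

Thus $F>F(b^*)$ on the boundary of $\mathcal K$. By convexity, every minimizer $\widehat b$ lies in $\mathcal K$. It therefore satisfies (A.9) and $|t-t^*|\le a/4$.

*The selected set.* Call $j\le p$ exceptional if entry $j$ or entry $j+p$ of $\theta-\theta^*$ exceeds $a/10$ in absolute value. By (A.9), there are $O(s/\kappa_n^2)=o(h)$ exceptional indices. For all other indices and large $n$,
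$$-3a<W_j<0\ \text{ on }\mathcal H,\qquad W_j\ge3a\ \text{ on }\mathcal G,\qquad|W_j|<3a\ \text{ elsewhere}.\tag{A.10}$$
So at least $g-o(s)$ statistics are at least $3a$, while $o(s)$ are at most $-3a$. The smallest $|W_j|$ that is at least $3a$ therefore satisfies the inequality defining either threshold. At least $g-o(s)$ covariates are selected, which proves Condition 3.

A covariate with $W_j<0$ is never selected, so at least $\{1-o(1)\}h$ signals are missed. The two choices of $h$ give the two conclusions. ∎

**Proof of Theorem 1(a).** Assume $\varepsilon\le1/10$. Split $\{1,\dots,s-1\}$ into $\mathcal H$ and $\mathcal G$, with $g=\lceil\varepsilon^2s\rceil$ and $h=s-1-g$. Let $B$ and $\widetilde B$ be independent Bernoulli$(1/2)$ variables. Define
$$X_s=-\frac{e_{\mathcal H}^\top\xi}{2h}+RB,\qquad\widetilde X_s=-\frac{e_{\mathcal H}^\top\xi}{2h}+R\widetilde B.$$
For the covariates in $\mathcal G$ and their knockoffs, let $z_k=\xi_k-Rh/(2s)$. For all remaining coordinates, let $z_k=\xi_k$. Let $\beta_{0j}=a$ on $\mathcal H$, $\beta_{0j}=4sa/g$ on $\mathcal G$, and $\beta_{0s}=2ha$.

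This design has the form (A.1), and the knockoffs are exact. Conditions 1, 2 and 4 hold. We have $r^\top b_0=2ha(B-1)\le0$ and $\|A^\top b_0\|_2^2=O(sa^2)\to0$.

Put $t=-(v_s+v_{s+p})/(2h)$. Then $\theta_k=v_k+t$ on $\mathcal H$ and its knockoffs, $\theta_s=\theta_{s+p}=0$, and $\theta_k=v_k$ elsewhere. In particular $\|\theta\|_1\le\|v\|_1$. For the two values of $r$ with $B=1$, $r^\top v$ equals
$$v_s-\frac h{2s}e_{\mathcal G}^\top\theta\qquad\text{or}\qquad v_s+v_{s+p}-\frac h{2s}e_{\mathcal G}^\top\theta.$$
Hence $|v_s|+|v_{s+p}|\le C\{sQ(v)\}^{1/2}$. The same bound then holds for $\|v_{\mathcal S_0}\|_1$, so Lemma 1(i) gives Condition 5.

Let $b^*$ be the point with $\theta=0$ and $b_s^*=b_{s+p}^*=0$. It has $(b_j^*,b_{j+p}^*)=(0,-a)$ on $\mathcal H$ and agrees with $b_0$ on $\mathcal G$. Also $r^\top(b^*-b_0)=-2haB$.

For $b=b_0+v$, put $\mathcal R(b)=\|\theta_{\mathcal N}\|_1+|b_s|+|b_{s+p}|$. The inequality $|b_j|+|b_{j+p}|\ge b_j-b_{j+p}$ on $\mathcal H\cup\mathcal G$ gives
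$$\|b\|_1-\|b^*\|_1\ge\mathcal R(b)-(2s)^{1/2}\|\theta\|_2.$$
Let $\rho^2=s\lambda^2+a$, which tends to zero. Since $\kappa_n\to\infty$ and $s\lambda\to\infty$, we have $\rho^2/\lambda=o(sa)$.

Consider the convex set $\mathcal K=\{b:\|\theta\|_2\le8\rho,\ \mathcal R(b)\le11\rho^2/\lambda\}$. On it, $\|\theta\|_1=O(\rho^2/\lambda)$ and $\|v\|_1=O(sa)=o\{\rho^2(ns)^{1/2}\}$. By Lemma 1, with high probability every $b\in\mathcal K$ satisfies
$$F(b)-F(b^*)\ge\tfrac{\pi_1}2\|\theta\|_2^2-2^{1/2}\rho\|\theta\|_2+\tfrac\lambda2\mathcal R(b)-3\rho^2.$$
The right side is positive unless $\|\theta\|_2\le7\rho$ and $\mathcal R(b)\le10\rho^2/\lambda$. By convexity, every minimizer $\widehat b$ satisfies these two bounds.

Since $\widehat b_s+\widehat b_{s+p}=2h(a-t)$, we obtain $t=\{1+o(1)\}a$. Only $O(\rho^2/a^2)=o(s)$ entries of $\theta$ exceed $a/10$ in absolute value. Hence (A.10) holds outside $o(s)$ indices. As in the previous proof, Condition 3 holds and at least $\{1-o(1)\}h$ signals are missed. ∎

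**Proof of Theorem 3.** Condition on the first half of the sample. If $j\notin\mathcal S_0$, Condition 1 makes $(X_j,\widetilde X_j)$ exchangeable given $(\mathbf x_{-j},Y,\delta)$. Swapping the pair changes the sign of $Z_{ij}$, so the $Z_{ij}$ are independent and symmetric. Apply Hoeffding's inequality conditionally on their absolute values. Covariate $j$ is selected with probability at most $q/p$, which proves the first claim.

*The mean for a relevant covariate.* Fix $j\in\mathcal S_0\setminus\mathcal C$. Write $D=X_j-\widetilde X_j$, and let $Z$ be a generic copy of $\mathrm{sign}(\beta_{0j})Z_{ij}$. Condition also on $\mathbf x_{-j}$, on the unordered pair $\{X_j,\widetilde X_j\}$, and on $U$. We may assume $D\ne0$.

Since $j\notin\mathcal C$, the vector $\mathbf x$ takes two values $\mathbf x_+$ and $\mathbf x_-$ with equal probability. Label them so that $\mathbf x_+$ has the larger relative risk $w_+$. Write $T=\Lambda_0^{-1}(y/w_+)$ and $y_0=w_+\Lambda_0(U)$, so that $\delta=I(y\le y_0)$. The variable $y$ is exponential, with rate 1 under $\mathbf x_+$ and rate $e^{-|\beta_{0j}D|}$ under $\mathbf x_-$.

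Let $t=c_2a|D|$ with $c_2=\min\{1/2,\phi_0/(12K)\}$. By (2), $t\le1/4$, and so $1-t\ge e^{-2t}\ge e^{-|\beta_{0j}D|}$.

Both functions $I(y\le y_0)\widehat\psi(T\mid\mathbf x_\pm)$ are nonincreasing in $y$. Each therefore makes a nonnegative contribution to the conditional mean of $Z$. Keep only $f(y)=\widehat\psi(T\mid\mathbf x_+)$, and raise the rate under $\mathbf x_-$ to $1-t$, which can only lower this contribution. The conditional mean of $Z$ is then at least $|D|J/2$, where
$$J=\int_0^{y_0}f(y)k(y)\,dy,\qquad k(y)=e^{-y}-(1-t)e^{-(1-t)y}.$$

Let $\pi_+=1-e^{-y_0}$. We have $\int_0^yk=e^{-(1-t)y}-e^{-y}\ge tye^{-y}$. Integration by parts gives
$$\int_0^{y_0}e^{-y}k(y)\,dy\ge t\Big(y_0e^{-2y_0}+\int_0^{y_0}ye^{-2y}dy\Big)\ge\frac{t\pi_+}4.$$
Also $|k(y)|\le t(1+y)e^{-3y/4}$, and $\int_0^{y_0}(1+y)^2e^{-y/2}dy\le C_2\pi_+$ for an absolute constant $C_2\ge1$. By the Cauchy–Schwarz inequality,
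$$J\ge t\{\pi_+/4-(C_2\pi_+e_+)^{1/2}\}\ge t(\pi_+/8-2C_2e_+),\qquad e_+=\int_0^{y_0}\{f(y)-e^{-y}\}^2e^{-y}dy.$$

Use Lemma 2 with $c_0^2=1/(32C_2)$. Since $\psi_0(T\mid\mathbf x_+)=e^{-y}$ for $y\le y_0$, we have $e_+\le c_0^2\pi_++P(\mathcal E\mid\mathbf x_+,U)$. Therefore
$$J\ge t\{\pi_+/16-2C_2P(\mathcal E\mid\mathbf x_+,U)\}.$$
Now $\mathbb E(D^2\pi_+)\ge\sigma_j^2$, $\mathbb EP(\mathcal E\mid\mathbf x_+,U)\le2P(\mathcal E)$ and $|D|\le2K$. On the event of Lemma 2, averaging gives
$$\mathbb EZ\ge ca(\sigma_j^2-Cd_n).\tag{A.11}$$

*Selection.* Suppose that
$$\sigma_j^2\ge C_3(\kappa_n^{-2}+d_n)\tag{A.12}$$
for a large constant $C_3$. Then (A.11) gives $\mathbb EZ\ge ca\sigma_j^2$, and $na^2\sigma_j^2\ge C_3\log(np)$. We also have $|Z|\le4K$ and $\mathbb EZ^2\le4\sigma_j^2$, and $a$ is bounded by (2).

By Bernstein's inequality, with probability at least $1-2\exp(-cna^2\sigma_j^2)\ge1-2/n$,
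$$\Big|\sum_{i>n_1}Z_{ij}\Big|\ge cna\sigma_j^2,\qquad\sum_{i>n_1}Z_{ij}^2\le4n\sigma_j^2.$$
If $C_3$ is large enough, these two bounds imply that $j$ is selected.

*Counting.* By (1), for any $x>0$ at most $xs/\phi_0^2$ relevant covariates have $\sigma_j^2<x$. Hence
$$1-\mathrm{power}\le|\mathcal C|/s+C(\kappa_n^{-2}+d_n+n^{-1}).$$
By (2), $n^{-1}\le s\lambda_n^2\le C\kappa_n^{-2}$. This proves the claim for the Lasso pilot.

For the subset pilot it remains to remove the term $(\log n)^2/n$ in $d_n$. If $s\ge\log n$, this term is at most $s\lambda_n^2$. If $s<\log n$, then (1) gives $\sigma_j^2\ge\phi_0^2/\log n$ for every $j\in\mathcal S_0$, which is of larger order than $(\log n)^2/n$. In either case, for large $n$, (A.12) follows from $\sigma_j^2\ge C\kappa_n^{-2}$. Repeat the count with $x=C\kappa_n^{-2}$. ∎

**Proof of Theorem 4.** Let $c_*=\gamma(1-q)/10$ and $h=\lfloor c_*s/\kappa_n^2\rfloor$, so that $h\to\infty$. Let $g=s-h$ and $\mathcal G=\{1,\dots,g\}$. Put $z_k=\xi_k$ for the covariates in $\mathcal G$ and their knockoffs, and $z_k=(h/s)^{1/2}\xi_k$ otherwise.

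For each $\mathcal H\subset\{g+1,\dots,p\}$ of size $h$, let $P_{\mathcal H}$ be the law of the sample when $\beta_0$ equals $a$ on $\mathcal G\cup\mathcal H$ and zero elsewhere. This design is (A.1) with $r=0$. We have $\|A^\top b_0\|_2^2\le sa^2\to0$, $\|\theta\|_1\le\|v\|_1$ and $\|v_{\mathcal S_0}\|_1\le2s^{1/2}\|\theta\|_2$. Lemma 1(i) and the proof of Proposition 1 give the stated conditions.

Let $P_\emptyset$ be the law when the coefficient $a$ is placed on $\mathcal G$ only. The Kullback–Leibler divergence from an exponential law with rate $we^u$ to one with rate $w$ is $\Phi(-u)$. Censoring cannot increase it. Hence, for large $n$,
$$\mathrm{KL}(P_{\mathcal H}\,\|\,P_\emptyset)\le n\big[\cosh^h\{a(h/s)^{1/2}\}-1\big]\le na^2h^2/s\le c_*h\log(np).$$

Let $M=(1+q)/(1-q)$. If $|\widehat{\mathcal S}|>Ms$, the false discovery proportion exceeds $1-1/M$. FDR control therefore gives $P_{\mathcal H}(|\widehat{\mathcal S}|\le Ms)\ge(1-q)/2$.

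Draw $\mathcal H$ uniformly at random, and put
$$N=|\widehat{\mathcal S}\cap\mathcal H|\,I(|\widehat{\mathcal S}|\le Ms),\qquad u=\log\frac{p-g}{Ms}.$$
For large $n$, $u\ge(\gamma/2)\log(np)$.

If the data are drawn from $P_\emptyset$, then $\widehat{\mathcal S}$ is independent of $\mathcal H$. The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable (Hoeffding, 1963, Theorem 4). Thus
$$\mathbb E_\emptyset e^{uN}\le\{1+e^uMs/(p-g)\}^h=2^h.$$
Now draw the data from $P_{\mathcal H}$. Apply the inequality $\mathbb E_Pf\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^f$ to the joint laws of $\mathcal H$, the data and the procedure's randomization. It gives
$$\mathbb EN\le\frac{c_*h\log(np)+h\log2}u\le h\Big\{\frac{1-q}5+o(1)\Big\}.$$
Consequently, for large $n$,
$$\mathbb E|\mathcal H\setminus\widehat{\mathcal S}|\ge h(1-q)/2-\mathbb EN\ge h(1-q)/4.$$
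Some $\mathcal H$ attains at least this average. Dividing by $s$ completes the proof. ∎

## References

Barber, R. F. and Candès, E. J. (2015). Controlling the false discovery rate via knockoffs. *The Annals of Statistics*, 43, 2055–2085.

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37, 1034–1054.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 323–375.

Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *Journal of the Royal Statistical Society, Series B*, 80, 551–577.

Cox, D. R. (1972). Regression models and life-tables. *Journal of the Royal Statistical Society, Series B*, 34, 187–202.

Fan, Y., Demirkaya, E., Li, G. and Lv, J. (2020). RANK: Large-scale inference with graphical nonlinear knockoffs. *Journal of the American Statistical Association*, 115, 362–379.

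Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 13–30.

Huang, J., Sun, T., Ying, Z., Yu, Y. and Zhang, C.-H. (2013). Oracle inequalities for the lasso in the Cox model. *The Annals of Statistics*, 41, 1142–1165.

Ke, Z. T., Liu, J. S. and Ma, Y. (2020). Power of knockoff: the impact of ranking algorithm, augmented design, and symmetric statistic. arXiv:2010.08132.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Li, D., Yu, J. and Zhao, H. (2023). CoxKnockoff: Controlled feature selection for the Cox model using knockoffs. *Stat*, 12, e607.

Li, X. and Fithian, W. (2021). Whiteout: when do fixed-X knockoffs fail? arXiv:2107.06388.

Liu, J. and Rigollet, P. (2019). Power analysis of knockoff filters for correlated designs. arXiv:1910.12428.

Mehler, H., Koka, T. and Muma, M. (2026). FDR-controlled variable selection for generalized linear models and Cox regression with virtual dummies. arXiv:2609.29335.

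Negahban, S. N., Ravikumar, P., Wainwright, M. J. and Yu, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statistical Science*, 27, 538–557.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Spector, A. and Janson, L. (2022). Powerful knockoffs via minimizing reconstructability. *The Annals of Statistics*, 50, 252–276.

Tansey, W., Veitch, V., Zhang, H., Rabadan, R. and Blei, D. M. (2022). The holdout randomization test for feature selection in black box models. *Journal of Computational and Graphical Statistics*, 31, 151–162.

Wang, W. and Janson, L. (2020). A power analysis of the conditional randomization test and knockoffs. arXiv:2010.02304.

Weinstein, A., Su, W. J., Bogdan, M., Barber, R. F. and Candès, E. J. (2023). A power analysis for model-X knockoffs with $\ell_p$-regularized statistics. *The Annals of Statistics*, 51, 1005–1029.

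Yu, Y., Bradic, J. and Samworth, R. J. (2021). Confidence intervals for high-dimensional Cox models. *Statistica Sinica*, 31, 243–267.
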